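# How Often Can Contrastive Learning Forget a Feature? On the Role of Embedding Size in Unlearning and Relearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning (CL) can acquire a feature early in training and lose it later. We ask whether a lost feature can come back, and how many times. We consider gradient flow on the spectral contrastive loss, with $K$ orthogonal features, imperfect augmentations, and a linear embedding of size $p$. For $2\le p<K$ and vanishing random initialization, the largest possible number of times that one feature is learned and then forgotten is exactly $\min(p,K-p)$. The upper bound comes from a family of quantities that increase along every trajectory. The lower bound comes from an explicit data distribution on which every feature is within one of its own upper bound. On this distribution, with $K\ge 2p$, training passes through $\Theta(Kp)$ sets of features. The regularization path of any quadratic penalty contains only $O(Kp^{1/3})$ such sets. Hence a preference for small norm cannot in general explain which features are present during training.

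## 1. Introduction

The value of a contrastive representation depends on which features of the data it contains. Xue et al. (2023) studied this question in a linear model. They proved that a small embedding or an imperfect augmentation can make the minimum norm minimizer suppress the class feature. For supervised CL, they proved that a subclass feature can be learned early, and they observed experimentally that it is later unlearned. They attributed both effects to the simplicity bias of gradient descent.

Taken together, these findings raise a question: **when features compete for a small embedding, is unlearning final?** If it is not, a checkpoint that lacks a feature says little about later checkpoints. The decrease of the loss does not settle the matter. There are $\binom Kp$ stationary ways to fill the embedding, and a decreasing loss is compatible with visiting exponentially many of them.

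We answer the question for gradient flow. Table 1 lists the findings.

*Table 1. Overview of the results, for $K$ features and embedding size $p$.*

| Setting | Finding | Thm |
|---|---|---|
| Any small initialization | No feature is forgotten more than $p$ times | 4.1 |
| Vanishing random initialization | At most $\min(p,K-p)$ losses per feature and $p(K-p)$ in total | 4.2 |
| Same, on explicit data | $\min(p,K-p)$ losses of one feature and at least $(p-1)(K-p)+1$ in total | 5.1 |
| Any quadratic penalty | The regularization path selects $O(Kp^{1/3})$ feature sets | 6.1 |

**Embedding Size Limits Forgetting.** We construct a continuous count of the embedding dimensions held by features above a given level of invariance to augmentation. This count never decreases. Each unit by which a feature is forgotten raises the count at that feature's level by at least one unit.

**Forgotten Features Come Back.** A feature displaced from one embedding direction can reappear in a second and displace its occupant, which then reappears in a third. We give data on which $K-p$ such cascades occur in succession, for almost every direction of initialization.

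**Norm Does Not Explain the Trajectory.** The sets selected by a quadratic penalty are cut off by lines from a planar point set. A theorem of Dey (1998) then shows that there are too few of them.

## 2. Related Work

**Theory of CL.** The spectral loss is due to HaoChen et al. (2021). Ziyin et al. (2023) describe the stationary points of linear losses of this form. Feature suppression was documented by Chen et al. (2021) and Robinson et al. (2021), and analyzed through minimum norm minimizers by Xue et al. (2023). We study the order in which stationary points are visited.

**Stepwise Learning.** Simon et al. (2023) solve linearized Barlow Twins from aligned initialization, and give an informal derivation for generic small initialization. Lemma B.1 adapts their Gram–Schmidt description to the first phase of our flow. Littwin et al. (2024) describe each feature by the same two parameters as we do, in a setting where the features decouple. In both models each mode moves monotonically. Our results concern the competition that starts once the embedding is full.

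**Non-monotone Training.** Coordinates can be deactivated in diagonal linear networks (Pesme & Flammarion, 2023). Gusev et al. (2026) prove that the accuracy of supervised linear networks can rise, collapse and recover, with the first two stages occurring while the predictor is vanishingly small. We know of no earlier proof of repeated relearning in CL, and of no earlier bound on it.

**Implicit Bias and Matrix Flows.** For least squares, early stopping is closely related to ridge regression (Ali et al., 2019). In matrix factorization, the outcome of training need not minimize a norm (Razin & Cohen, 2020; Li et al., 2021). Theorem 6.1 concerns the whole trajectory. When all features have the same total variance, our flow reduces to a Riccati equation, whose phase portrait is classical (Shayman, 1986). In that case linear dependencies among the weight columns are preserved. Unequal variances destroy this property.

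## 3. Problem Formulation

### 3.1 Data distribution

We use a centered population version of the model of Xue et al. (2023). Let $v_1,\dots,v_K$ be the standard basis of $\mathbb R^K$. An example is
$$\mathbf x=\sum_i\rho_i\phi_iv_i ,$$
where $\phi_i>0$ and the $\rho_i$ are centered, uncorrelated and of unit variance. Any one of the $\rho_i$ may be the class label.

### 3.2 Data augmentation

An augmentation adds independent centered noise of variance $\sigma_i^2$ along each $v_i$. Put
$$b_i=\phi_i^2,\qquad q_i=\phi_i^2+\sigma_i^2,\qquad a_i=b_i/q_i .$$
We call $a_i$ the *invariance* of feature $i$, and number the features so that $a_1\le\dots\le a_K$.

### 3.3 Linear model and loss function

The model is $f(\mathbf x)=W\mathbf x$ with $W\in\mathbb R^{p\times K}$ and $p<K$. With $\tilde M=\operatorname{diag}(b_i)$ and $M=\operatorname{diag}(q_i)$, the spectral contrastive loss is
$$\mathcal L(W)=-2\operatorname{Tr}(W\tilde MW^\top)+\operatorname{Tr}\big((WMW^\top)^2\big).$$
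We train by $\dot W=-\frac14\nabla\mathcal L$. In terms of $u_i=\sqrt{q_i}\,Wv_i$, this reads
$$\dot u_i=q_i(a_i-S)u_i,\qquad S=\sum_ju_ju_j^\top, \tag{1}$$
where scalars stand for multiples of the identity. The Gram matrix $G_{ij}=u_i\cdot u_j$ obeys
$$\dot G_{ij}=(b_i+b_j)G_{ij}-(q_i+q_j)(G^2)_{ij}. \tag{2}$$

*Vanishing initialization* means $W(0)=\epsilon W_0$ with $W_0$ fixed and $\epsilon\to0$. We write $L=\log(1/\epsilon)$. Statements for almost every $W_0$ hold with probability one for Gaussian $W_0$.

### 3.4 Measuring forgetting

**Definition 3.1 (Forgetting).** The *alignment* with feature $i$ and its *total forgetting* are
$$\alpha_i=\frac{|u_i|^2}{a_i}=\frac{q_i}{a_i}\|Wv_i\|^2,\qquad F_i=\int_0^\infty(-\dot\alpha_i)_+\,dt .$$

By (1), $\dot\alpha_i\le2b_i\alpha_i(1-\alpha_i)$. Thus solutions exist for all $t\geq 0$, and $\alpha_i$ stays in $[0,1]$ if it starts there. Each complete loss of a fully learned feature adds one to $F_i$, and partial losses are counted too.

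For each set $I$ of $p$ features, $G^I=\operatorname{diag}(a_i\mathbf 1_{i\in I})$ is an equilibrium of (2).

**Definition 3.2 (Visits).** The flow *visits* $I_0,\dots,I_n$ if there are constants $0<\tau_0<\dots<\tau_n$ such that $G(\tau_\nu L)\to G^{I_\nu}$ as $\epsilon\to0$, for every $\nu$.

At a visit to $I$, the best linear probe for $\rho_i$ explains a fraction
$$a_iu_i^\top\Big(\sum_ja_ju_ju_j^\top\Big)^{-1}u_i\longrightarrow\mathbf 1_{i\in I}$$
of its variance. So a forgotten feature cannot be recovered by rescaling the probe.

## 4. Embedding Size Limits Forgetting

For $c>0$ define
$$N_c=\frac1c\Big[\sum_{j:\,a_j>c}|u_j|^2-\operatorname{Tr}(S-c)_+\Big],$$
where the positive part is applied to the eigenvalues. At $G^I$, this is the number of features in $I$ with invariance above $c$.

**Theorem 4.1 (Forgetting is bounded by the embedding size).** *Along every solution of (1), $N_c$ is nondecreasing and at most $\min(p,\#\{j:a_j>c\})$. For all $t<t'$,*
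$$\sum_{i:\,a_i=c}\int_t^{t'}(-\dot\alpha_i)_+\le N_c(t')-N_c(t). \tag{3}$$
*In particular, if $\|S(0)\|\le a_i$, then $F_i\le\min(p,K-i)$.*

The proof is in Appendix A. It needs no spectral gap, genericity or limit. The idea is that $\mathcal L$ equals $\|G-\operatorname{diag}(a_i)\|_F^2$ up to a constant, and the flow also decreases every other spectral Bregman divergence (Dhillon & Tropp, 2007) between these two matrices. Using the hinge functions $(x-c)_+$ to isolate one level parallels the entropy method of Kruzhkov (1970).

From random initialization, the embedding fills up before anything is forgotten. This improves the bound.

**Theorem 4.2 (Random initialization).** *Suppose that the $a_i$ are distinct and the $\phi_i$ are distinct. For almost every $W_0$ and all $i$,*
$$\limsup_{\epsilon\to0}F_i\le B_i:=\min(i,\;p,\;K-i,\;K-p).$$
*Moreover, $\max_iB_i=B_p=\min(p,K-p)$ and $\sum_iB_i=p(K-p)$.*

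We prove this in Appendix B.

## 5. Forgotten Features Come Back

Consider the following schedule. Start from $\{1,\dots,p\}$, with feature $l$ in *slot* $l$.

- First, feature $K$ replaces feature $p$ in slot $p$. Call this exchange $(0,p)$.
- Then, for $r=0,\dots,K-p-1$, and within each $r$ for $n=p-1,\dots,1$, feature $r+n+1$ replaces feature $r+n$ in slot $n$. Call this exchange $(r,n)$.

For $p=3$ and $K=6$, the successive sets are
$$123\to126\to136\to236\to246\to346\to356\to456 .$$
Feature 3 is learned three times and forgotten three times.

**Theorem 5.1 (Repeated relearning).** *Let $2\le p<K$. There is a nonempty open set of parameters $(\phi_i,\sigma_i)$, with all $\phi_i$ as close to $1$ as desired, on which the following holds for almost every parameter and almost every $W_0$. The flow visits all $(p-1)(K-p)+2$ sets of the schedule in order, and*
$$\lim_{\epsilon\to0}F_p=\min(p,K-p),\qquad \liminf_{\epsilon\to0}F_i\ge B_i-1\ \text{ for all } i,$$
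$$\liminf_{\epsilon\to0}\sum_iF_i\ge(p-1)(K-p)+1 .$$

The proof occupies Appendices C and D. It follows the exponentially small components that each absent feature has along each slot. Two effects drive the schedule.

1. A displaced feature inherits the components that its replacement had along the lower slots. It is therefore already close to entering the next slot.
2. During an exchange, the waiting features leak from the contested slot into the lower slots.

The first exchange uses the second effect to give all waiting features the same relative distances to the slots. Each waiting feature then starts a cascade, which ends before the next one arrives.

## 6. No Quadratic Simplicity Bias Explains the Trajectory

One reading of simplicity bias is that training follows the minimizers of $\mathcal L(W)+\lambda\|W\|_F^2$ as $\lambda$ decreases. We allow any penalty $\lambda\operatorname{Tr}(W\Omega W^\top)$ with $\Omega\succeq0$, even one chosen with knowledge of the data.

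Say that $\Omega$ *selects* a set $I$ of $p$ features if, for some $\lambda\ge0$, the penalized minimizer is unique up to orthogonal maps of the embedding and has row space $\operatorname{span}\{v_i:i\in I\}$.

**Theorem 6.1 (Regularization paths are short).** *Every $\Omega$ selects $O(Kp^{1/3})$ sets, with an absolute implied constant. Hence, for $K\ge2p$, it selects only an $O(p^{-2/3})$ fraction of the sets visited in Theorem 5.1. If $p\ge3$ and $K\ge p+2$, no $\Omega$ selects those sets in their order along a monotone sequence of $\lambda$.*

The proof is in Appendix E.

## 7. Discussion

**Other Losses.** Theorem 4.1 uses only the form of (1). It therefore covers the joint supervised and unsupervised loss of Xue et al. (2023) whenever the covariance of the class centers is diagonal. Their early learning of subclasses relies on a nonzero feature mean, which makes the covariance matrices fail to commute. Our results do not cover that case.

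**Worst Case and Typical Case.** Theorem 5.1 is a worst-case result. Its augmentation variances are spread geometrically, and the proof needs an extremely small $\epsilon$. We make no claim about how often relearning occurs in deep networks. For each such $\epsilon$ the visits take finite time, so gradient descent with a small enough step size shows the same exchanges.

**The Total Count.** The worst case for a single feature is determined exactly. The worst-case total lies between $(p-1)(K-p)+1$ and $p(K-p)$, and we leave its exact value open.

## 8. Conclusion

Unlearning in linear CL need not be final. With at least $2p$ features, one feature can be learned and forgotten $p$ times, and no more. The resulting trajectories are too long to follow the regularization path of any quadratic penalty.

## A. Proof of Theorem 4.1

Let $\varphi$ be continuous and nondecreasing, let $\Phi(x)=\int_0^x\varphi$, and put
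$$V=\sum_j\varphi(a_j)|u_j|^2-\operatorname{Tr}\Phi(S).$$
The gradient of $\operatorname{Tr}\Phi(S)$ in $S$ is $\varphi(S)$, so (1) gives
$$\dot V=2\sum_jq_j\,u_j^\top\big(\varphi(a_j)-\varphi(S)\big)(a_j-S)u_j .$$
Every term is nonnegative, as one sees in an eigenbasis of $S$.

Take $\varphi(x)=\min(1,(x-c)_+/\delta)$. Keep only the terms with $a_i=c$, integrate, and let $\delta\downarrow0$. Then $V\to cN_c$, and monotone convergence gives
$$cN_c(t')-cN_c(t)\ge\sum_{i:\,a_i=c}\int_t^{t'}2q_i\,u_i^\top(S-c)_+u_i .$$
For these $i$ we have $-c\,\dot\alpha_i=2q_iu_i^\top(S-c)u_i$. This proves (3), and monotonicity with it.

Next let $S'=\sum_{a_j>c}u_ju_j^\top\preceq S$. By monotonicity of eigenvalues,
$$cN_c\le\operatorname{Tr}S'-\operatorname{Tr}(S'-c)_+=\operatorname{Tr}\min(S',c)\le c\operatorname{rank}S'.$$
This gives the upper bound on $N_c$. Finally, $\|S(0)\|\le c$ implies $N_c(0)\ge0$. ∎

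## B. Early in Training the Embedding Fills Up

For the next lemma, number the features so that $b_1>\dots>b_K$. Write $u_i(0)=\epsilon\xi_i$. For almost every $W_0$, the vectors $\xi_1,\dots,\xi_p$ are independent, and their Gram–Schmidt basis $e_1,\dots,e_p$ satisfies $\xi_m\cdot e_l\ne0$ for all $l\le p<m$. We fix such a $W_0$ from now on.

For $l\le p$, let $y_l$ solve
$$\dot y_l=q_l(a_l-y_l^2)y_l,\qquad y_l(0)=\epsilon\,\xi_l\cdot e_l .$$
Put $\bar S=\sum_ly_l^2e_le_l^\top$. For every feature put $\ell_i(s)=a_is-1/q_i$. Direct integration gives
$$\exp\Big(2q_l\int_0^ty_l^2\Big)=1+\frac{y_l(0)^2}{a_l}\big(e^{2b_lt}-1\big).$$
If $s<1/b_l$, it follows that $\int_0^{sL}y_l^2=o(1)$. If $s>1/b_l$, then $\int_0^{sL}y_l^2=L\ell_l(s)+O(1)$ and $y_l(sL)^2\to a_l$.

Choose $s_0=0$ and $s_j\in(1/b_j,1/b_{j+1})$ for $1\le j\le p$. Let $\gamma>0$ be the smallest of the numbers
$$2(1-b_{j+1}s_j)\quad(1\le j\le p),\qquad q_j\ell_l(s_{j-1})\quad(1\le l<j\le p).$$
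The notation $\tilde O$ hides powers of $L$.

**Lemma B.1.** *Uniformly for $0\le t\le s_pL$:*

1. $S-\bar S=\tilde O(\epsilon^\gamma)$.
2. *If $l\le p$ and $t\ge s_{l-1}L$, then $z_l:=u_l/y_l-e_l=\tilde O(\epsilon^\gamma)$.*
3. *For all $i$ and all $l\le p$,*
$$u_i\cdot e_l=\epsilon e^{b_it}\Big[(\xi_i\cdot e_l)\exp\Big(-q_i\int_0^ty_l^2\Big)+\tilde O(\epsilon^\gamma)\Big].$$

*Proof.* The vector $w=\epsilon^{-1}e^{-b_it}u_i$ solves $\dot w=-q_iSw$, so $|u_i|\le\epsilon e^{b_it}|\xi_i|$. The same equation with $\bar S$ in place of $S$ is also nonexpanding. By variation of constants, the two solutions differ by at most $q_i|\xi_i|\int\|S-\bar S\|$. Thus item 1 on an initial interval implies item 3 on that interval.

Suppose item 1 holds up to time $s_{j-1}L$, and item 2 holds up to that time for $l<j$. For $j=1$ this is immediate. Item 3 and the definition of $\gamma$ give $z_j(s_{j-1}L)=\tilde O(\epsilon^\gamma)$, because $\xi_j\cdot e_l=0$ for $l>j$.

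On $[s_{j-1}L,s_jL]$, the indices above $j$ contribute $O(\epsilon^\gamma)$ to both $S$ and $\bar S$. Put $z=(z_1,\dots,z_j)$ and $\eta_{il}=z_i\cdot e_l+z_l\cdot e_i$. As long as $|z|\le1$,
$$\dot z_l=q_l(y_l^2-S)(e_l+z_l)=-q_l\sum_{i\le j}y_i^2\eta_{il}e_i+O(|z|^2+\epsilon^\gamma).$$

Without the error term, this linear system gives
$$\dot\eta_{il}=-(q_ly_i^2+q_iy_l^2)\eta_{il}.$$
So $\int q_ly_i^2|\eta_{il}|$ is at most the starting value of $|\eta_{il}|$. The propagator of the linear system is therefore bounded independently of $\epsilon$ and of the time interval.

Consequently the running maximum $Z$ of $|z|$ satisfies $Z\le\tilde O(\epsilon^\gamma)+O(LZ^2)$. By continuity, $Z=\tilde O(\epsilon^\gamma)$ up to time $s_jL$. This extends items 1 and 2 and completes the induction. ∎

**Proof of Theorem 4.2.** At each time $t\le s_pL$, each feature satisfies either $|u_i|^2=O(\epsilon^\gamma)$ or item 2. In the latter case,
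$$u_i^\top(a_i-S)u_i=y_i^2(a_i-y_i^2)+\tilde O(\epsilon^\gamma),\qquad y_i^2\le a_i .$$
In both cases $\dot\alpha_i\ge-\tilde O(\epsilon^\gamma)$. So the forgetting up to time $s_pL$ is $o(1)$. Also, $G(s_pL)\to G^I$ for a set $I$ of size $p$.

Return to the numbering by invariance. At least $(p-i)_+$ members of $I$ exceed $i$. Theorem 4.1, applied from time $s_pL$, yields
$$\limsup F_i\le\min(p,K-i)-(p-i)_+=B_i .$$
The $B_i$ are the lengths of the diagonals of a $p\times(K-p)$ array, so they sum to $p(K-p)$. ∎

## C. The Construction and a Single Exchange

### C.1 Parameters

Replacing $(a_i,q_i,u_i)$ by $(ca_i,q_i/c,\sqrt c\,u_i)$ preserves (1), $b_i$ and $\alpha_i$. We may therefore use arbitrary positive $a_i$ and rescale afterwards to get $a_K<1$.

Fix $R$ large in terms of $K$, and then $\theta>0$ small in terms of $R$. Constants in $O(1/R)$ depend only on $K$. We write $\approx$ for equality up to $\theta\cdot O(1/R)$. Set
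$$a_i=R^i,\qquad \frac1{q_i}=a_i-h_i,\qquad h_i=\begin{cases}1+(p-i)\theta a_K,& i\le p,\\ 1-(i-p)p\,\theta a_i,& p<i<K,\\ 1,& i=K.\end{cases}$$
Then $\ell_i(s)=h_i+a_i(s-1)$. For $l\le p<m$, put $D_{ml}(s)=q_m(\ell_l(s)-\ell_m(s))$. We use three properties.

**(P1)** We have $b_1>\dots>b_K$, $b_i=1+O(1/R)$ and $a_{i+1}>Ra_i/2$. Hence $q_1>\dots>q_K$.

**(P2)** Lemma B.1 applies with $s_j=1-R^{-j}/2$ for $1\le j\le p$. With $\kappa=R^{-p}/5$ and $l\le p<m$,
$$\gamma>\kappa,\qquad 1-b_ms_p>\kappa,\qquad 0<q_m\ell_l(s_p)<\kappa .$$

**(P3)** We have $D_{Kl}(1)\approx(p-l)\theta$, and $D_{mp}(1)\approx(m-p)p\,\theta$ for $p<m<K$.

It suffices to check (P1) and (P2) at $\theta=0$. There $1/b_i=1-R^{-i}$ and $R^{-i}<q_i<2R^{-i}$. Also $1-b_{j+1}s_j\ge R^{-j}/4$, and $\frac12\le\ell_l(s_j)<1$ for $l\le j$. Property (P3) follows by substitution.

All three properties persist on an open neighborhood of these parameters. This is the open set of Theorem 5.1.

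### C.2 Coordinates near an equilibrium

Equation (2) defines a smooth vector field on the manifold of positive semidefinite matrices of rank $p$. It commutes with the sign changes $G_{ij}\mapsto\omega_i\omega_jG_{ij}$, for $\omega\in\{\pm1\}^K$.

Call a pair of distinct features an *edge* if it meets $I$. Near $G^I$, the entries on edges, together with the *loops* $G_{ll}-a_l$ for $l\in I$, are coordinates on the manifold. In them the linearization of (2) is diagonal, with rates
$$\lambda_{ml}:=q_m(a_m-a_l)\quad(m\notin I,\ l\in I),\qquad -(q_ka_l+q_la_k)\quad(k,l\in I).$$

An edge $ml$ with $m\notin I$, $l\in I$ and $m>l$ is *live*. All other edges are *dead*. By (P1),
$$\text{live edges have rate }1+O(1/R),\qquad\text{dead edges have rate at most }-R/4. \tag{4}$$
Loops have negative rates.

We use the theorem of Sternberg (1958). It states that a smooth vector field is smoothly conjugate to its linear part near an equilibrium, provided no eigenvalue is a combination of the eigenvalues with nonnegative integer coefficients of sum at least two.

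Each rate above contains a monomial $q_ia_l$ that occurs in no other rate. So for almost all parameters, and for every $I$, the rates are linearly independent over $\mathbb Q$. Fix such parameters.

Normalize Sternberg's conjugacy $\chi$ to have identity derivative, and average $\omega^{-1}\circ\chi\circ\omega$ over the sign changes. The average still conjugates the field to its linear part and still has identity derivative. We obtain coordinates $x_e$, on a box $|x_e|<2\delta$, in which the flow is exactly linear and sign changes act by $x_{ij}\mapsto\omega_i\omega_jx_{ij}$.

**Lemma C.1 (Path expansion).** *Let coordinates $x_e$ be indexed by the edges and loops of a finite multigraph, with sign changes of the vertices acting as above. Let $x^*$ vanish except possibly on loops. Suppose $f$ is smooth near $x^*$ and $f(\omega x)=\omega_i\omega_jf(x)$ for all $\omega$, where $i\ne j$. Then*
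$$f(x)=\sum_\pi f_\pi(x)\prod_{e\in\pi}x_e ,$$
*where $\pi$ runs over simple paths from $i$ to $j$. The $f_\pi$ are smooth, and $f_\pi(x^*)$ is the mixed partial derivative of $f$ at $x^*$ in the variables of $\pi$.*

*Proof.* Split $f$ into parts that are even or odd in each non-loop variable. A part that is odd exactly in the edge set $\mathcal E$ is a smooth multiple of $\prod_{e\in\mathcal E}x_e$. By the symmetry of $f$, this part vanishes unless the vertices of odd degree in $\mathcal E$ are exactly $i$ and $j$. In that case $\mathcal E$ contains a simple path from $i$ to $j$. The derivative formula holds because no such path contains another. ∎

### C.3 The transition map

Let $k\in I$ and $j\notin I$ with $j>k$, and put $I'=(I\setminus\{k\})\cup\{j\}$. Take $u_k=Xe$ and $u_j=Ye$ for a unit vector $e$. Keep the other members of $I$ at equilibrium in orthogonal directions, and set the remaining features to zero. With $E=X^2+Y^2$, equation (1) becomes
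$$\dot X=q_k(a_k-E)X,\qquad\dot Y=q_j(a_j-E)Y .$$

Consider the unstable orbit of $(\sqrt{a_k},0)$ with $X,Y>0$. Along it, $Y^{1/q_j}/X^{1/q_k}$ is a multiple of $e^{(a_j-a_k)t}$. Since $Y$ is bounded, $X\to0$ exponentially, and then $Y\to\sqrt{a_j}$. The orbit therefore joins $G^I$ to $G^{I'}$.

The orbit is fixed by all sign changes with $\omega_j=\omega_k$, and loops are stable. So in the box at $G^I$ it leaves along the positive $x_{jk}$ axis. Let $x^*$ be its point with $x_{jk}=\delta$. Fix a time after which the orbit from $x^*$ stays in the box at $G^{I'}$, and let $x\mapsto x'$ be the flow map for that time.

This map is a local diffeomorphism at $x^*$. Lemma C.1 applies to its components on the graph in which $j$ and $k$ are merged.

**Lemma C.2 (Nonzero coefficients).** *Let $l\in I\setminus\{k\}$ and $m\notin I\cup\{j\}$. The following derivatives are nonzero at $x^*$:*

- *(a) $\partial x'_{ml}/\partial x_{ml}$ and $\partial x'_{mj}/\partial x_{mk}$;*
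- *(b) $\partial x'_{kl}/\partial x_{jl}$, if $l<k$;*
- *(c) $\partial^2x'_{ml}/\partial x_{mk}\,\partial x_{jl}$, if $l<k<m$.*

*Proof.* (a) By Lemma C.1, $dx'_{ml}$ is a multiple of $dx_{ml}$ at $x^*$, and $dx'_{mj}$ is a multiple of $dx_{mk}$. The multiples are nonzero because the map is a local diffeomorphism.

For (b) and (c) we use a sign rule. Suppose $\dot f=c(t)f+g(t)$, where $f$ is bounded and $c$ has a negative limit as $t\to-\infty$. If $g>0$ on $(-\infty,t_0)$, then $f>0$ on $(-\infty,t_0]$. This follows from variation of constants. As a first application,
$$\dot E=-2(q_kX^2+q_jY^2)(E-a_k)+2\lambda_{jk}Y^2$$
gives $E>a_k$ along the orbit.

Start the flow at time $0$ near $x^*$. Let $\partial_1$ and $\partial_2$ denote derivatives at $x^*$ with respect to the initial values of $x_{mk}$ and $x_{jl}$, respectively.

(b) By sign symmetry, the only nonzero entries of $\partial_2G$ are $\Gamma_k=\partial_2G_{kl}$, $\Gamma_j=\partial_2G_{jl}$ and their transposes. With $w=X\Gamma_k+Y\Gamma_j$, equation (2) gives
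$$\dot\Gamma_k=\lambda_{kl}\Gamma_k-(q_k+q_l)Xw,\qquad\dot\Gamma_j=\lambda_{jl}\Gamma_j-(q_j+q_l)Yw. \tag{5}$$

As $t\to-\infty$, the linear coordinates show that $\Gamma_k\to0$ and $\Gamma_j\sim e^{\lambda_{jl}t}>0$. By the sign rule, $\Gamma_k<0$ up to and including any first zero of $\Gamma_j$. At such a zero, (5) would give $\dot\Gamma_j>0$, which is impossible. So $\Gamma_k<0<\Gamma_j$ at all times. It follows that
$$\tfrac d{dt}|\Gamma_k|\ge\big(\lambda_{kl}-(q_k+q_l)X^2\big)|\Gamma_k| ,$$
and hence $|\Gamma_k|\to\infty$ as $t\to+\infty$.

In the box at $G^{I'}$, this variation is supported on the edges $kl$ and $jl$. The edge $jl$ is dead, so the $kl$ component must be nonzero.

(c) From (5),
$$\dot w=\big[q_k(2a_k-a_l-E)-(q_k+q_l)X^2-(q_j+q_l)Y^2\big]w+\big[2b_j-2b_k+(q_k-q_j)(a_l+E)\big]Y\Gamma_j .$$
The first bracket tends to $-(q_ka_l+q_la_k)$ as $t\to-\infty$. By $E>a_k$ and (P1), the second is at least $1-O(1/R)$. The sign rule gives $w>0$.

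The variation $\partial_1G$ is supported on the entries $mk$ and $mj$. It is tangent to the matrices of rank $p$, so
$$(\partial_1G_{mk},\partial_1G_{mj})=\mu(t)\,(X,Y)$$
for a scalar $\mu$. The derivative of a flow is invertible, so $\mu$ never vanishes.

Differentiating (2) twice, we find that $H=\partial_1\partial_2G_{ml}$ satisfies
$$\dot H=\lambda_{ml}H-(q_m+q_l)\mu w .$$
Thus $e^{-\lambda_{ml}t}H$ is strictly monotone. As $t\to-\infty$, the linear coordinates give $H=O(e^{(\lambda_{mk}+\lambda_{jl})t})$, so $e^{-\lambda_{ml}t}H\to0$ by (4). Therefore $|H|\to\infty$ as $t\to+\infty$.

Now expand $G_{ml}$ by Lemma C.1 in the coordinates $x'(t)$ at $G^{I'}$. When only $x_{mk}$ and $x_{jl}$ are perturbed, all edges with an endpoint outside $\{m,j,k,l\}$ vanish by symmetry. The remaining paths are $m$–$l$, $m$–$j$–$l$ and $m$–$j$–$k$–$l$. Hence
$$H=(1+o(1))\,\partial_1\partial_2x'_{ml}+O\Big(|\partial_1x'_{mj}|\big(|\partial_2x'_{jl}|+|x'_{jk}|\,|\partial_2x'_{kl}|\big)\Big).$$
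The edges $jl$ and $jk$ are dead, so the last term tends to zero by (4). Thus $\partial_1\partial_2x'_{ml}\ne0$. ∎

## D. Proof of Theorem 5.1

We compose linear passages with transition maps in logarithmic coordinates, as is customary for heteroclinic networks (Krupa & Melbourne, 1995). Time is measured by $s=t/L$. An edge has *length* $d$ if $|x_e|=\epsilon^{d+o(1)}$, and length at least $d$ if $|x_e|\le\epsilon^{d+o(1)}$. Inside a box, each length decreases at exactly the rate of its edge.

Lemma C.1 gives the following rule. If one path is strictly shorter than all others and its coefficient is nonzero, then the output coordinate has the length of that path.

### D.1 The induction hypothesis

Let $o_l$ be the feature in slot $l$. Throughout the schedule, $o_1<\dots<o_p$. For live edges, write $d(i,l)$ for the length of the edge from $i$ to $o_l$. When both terms are defined, put
$$g_i(l)=d(i,l)-d(i,l+1).$$

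Just before exchange $(r,n)$, two kinds of absent features have live edges.

- The entering feature $j$ has live edges to slots $1,\dots,n$.
- Each *waiting* feature $m$, with $p+r<m<K$, has live edges to slots $1,\dots,p-1$. Before the first exchange it also has one to slot $p$.

Put $k=o_n$. We prove by induction along the schedule that the trajectory reaches $|x_{jk}|=\delta$, with all other coordinates tending to zero, and that the following hold at that moment.

- **(C1)** $d(j,n)=0$, and $g_j(l)\approx\theta$ for $l<n$.
- **(C2)** For waiting $m$ and its live edges with $l\ge n$, we have $d(m,l)\approx\theta\big((m-p-r)p+n-l\big)$.
- **(C3)** For waiting $m$ and $l<n$, we have $g_m(l)>g_j(l)$.
- **(C4)** For $l\ge n$, $g_m(l)$ is nondecreasing in the waiting feature $m$, whenever it is defined.
- **(C5)** Dead edges have length at least $R\theta/8$.

### D.2 The first exchange

By Lemma B.1 and (P2), at time $s_p$ we have $G\to G^{\{1,\dots,p\}}$ and
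$$|G_{ml}|=\Theta\big(\epsilon^{1-b_ms_p+q_m\ell_l(s_p)}\big)=\Theta\big(\epsilon^{D_{ml}(s_p)}\big)\qquad(l\le p<m).$$
Every off-diagonal entry is $O(\epsilon^\kappa)$. In the change from $G$ to $x$, a path from $m$ to $l$ with two or more edges therefore contributes $O(\epsilon^{1-b_ms_p+\kappa})$. This is negligible by (P2). Hence $d(m,l)=D_{ml}(s)$ at time $s_p$, and for as long as the trajectory stays in the box.

By (P3) and (4), $D_{Kp}$ vanishes at a time $s^*\approx1$, at which (C1) and (C2) hold. Since $g_i(l)=q_i(\ell_l-\ell_{l+1})$ and $q_m>q_K$, (C3) follows from (C1).

All other live lengths are thus positive at $s^*$. They are decreasing, so they were positive earlier, and the edge $Kp$ is the first to reach $\delta$. Condition (C4) is vacuous, and (C5) follows from $s^*-s_p\ge\theta/2$.

### D.3 Passing through an exchange

Assume (C1)–(C5). After a sign change we may assume $x_{jk}=\delta$, so that $x\to x^*$.

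To find shortest paths, place the vertices of the merged graph on a line. Put slot $l$ at position $n-l$, so that the merged vertex is at $0$. Put each waiting feature $m$ at $-(m-p-r)p$. Waiting features then lie at least two units to the left of every slot that has a live edge.

By (C1)–(C3), each live edge has length at least $\theta$ times the distance between its endpoints, up to an error $\theta\cdot O(1/R)$. The live paths that move only to the right are:

- the edge of $j$ from the merged vertex to a slot $l<n$;
- the direct edge from a waiting feature to a slot;
- the two-edge path from a waiting feature, through the merged vertex, to a slot $l<n$.

When the last two compete, the two-edge path is strictly shorter by (C3). In every case the best rightward path has length $\approx\theta$ times the distance covered. A live path with a leftward step is longer by at least $\theta(2-O(1/R))$. A path with a dead edge is longer by (C5), since $R$ is large in terms of $K$.

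The shortest paths are therefore unique, and their coefficients are nonzero by Lemma C.2. The transition takes time $o(1)$ on the scale $s$. After it, the live lengths are
$$\begin{aligned}d'(k,l)&=d(j,l)&&(l<n),\\ d'(m,l)&=d(m,n)+d(j,l)&&(l<n),\\ d'(m,l)&=d(m,l)&&(l\ge n).\end{aligned}\tag{6}$$
In particular, on all live edges,
$$d'(k,l)\approx\theta(n-l),\qquad d'(m,l)\approx\theta\big((m-p-r)p+n-l\big). \tag{7}$$
By (6) and (C4), for each $l$ the new gap $g_i(l)$ is nondecreasing in $i$ among the features for which it is defined.

### D.4 The next plateau

In the new box, loops and dead coordinates shrink. The trajectory stays in the box at least until a live coordinate reaches $\delta$. Live lengths decrease at rate $1+O(1/R)$, and
$$\frac{d}{ds}g_i(l)=-q_i\big(a_{o_{l+1}}-a_{o_l}\big).$$
The $q_i$ are strictly decreasing. So after any positive time, $g_i(l)$ is strictly increasing in $i$. By (7) there are three cases.

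- If $n>1$, the shortest live edge joins $k$ to slot $n-1$. Its length is $\approx\theta$, and all others are at least $\theta(2-O(1/R))$. The next exchange is $(r,n-1)$.
- If $n=1$ and a feature is waiting, the shortest live edge joins $p+r+1$ to slot $p-1$. Its length is $\approx2\theta$, and all others are at least $\theta(3-O(1/R))$. The next exchange is $(r+1,p-1)$.
- If $n=1$ and no feature is waiting, there are no live edges. The schedule is complete, and the trajectory converges to its last equilibrium.

In the first two cases, subtracting the elapsed time from (7) gives (C1) and (C2) for the next exchange. The next entering feature has a smaller index than every waiting feature, so the ordering of the gaps gives (C3) and (C4). The plateau lasts at least $\theta/2$, so (4) gives (C5).

There are fewer than $K^2$ exchanges, so the accumulated constants in $O(1/R)$ depend only on $K$. This completes the induction. At any fixed time inside a plateau, all coordinates tend to zero. Hence the flow visits every set of the schedule in order.

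### D.5 Counting

A feature $i<K$ is displaced once for each $r\in[0,K-p-1]$ with $i-p+1\le r\le i-1$. Feature $p$ is displaced once more, in the first exchange. Therefore
$$\liminf F_i\ge\min(i,\;p-1,\;K-1-i,\;K-p)+\mathbf 1_{i=p}.$$
The right side is at least $B_i-1$, and it equals $B_p$ for $i=p$. Its sum over $i<K$ is the number of exchanges, $(p-1)(K-p)+1$. For $i=K$ there is nothing to prove. Theorem 4.2 gives the matching upper bound on $F_p$. ∎

## E. Proof of Theorem 6.1

Up to a constant, the penalized loss is $\|G-C\|_F^2$, where
$$C=\operatorname{diag}(a_i)-\tfrac\lambda2M^{-1/2}\Omega M^{-1/2}.$$
It is minimized over positive semidefinite $G$ of rank at most $p$. If the minimizer is unique and has rank $p$, then the $p$-th eigenvalue of $C$ strictly exceeds the next one, and the range of $G$ is the leading $p$-dimensional eigenspace.

Suppose this eigenspace is $\operatorname{span}\{v_i:i\in I\}$. Comparing Rayleigh quotients gives
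$$a_i-\frac{\lambda\Omega_{ii}}{2q_i}>a_j-\frac{\lambda\Omega_{jj}}{2q_j}\qquad(i\in I,\ j\notin I). \tag{8}$$
So a line strictly separates the points $(\Omega_{ii}/q_i,\,a_i)$ with $i\in I$ from the others. These finitely many strict separations survive a small perturbation of the points into general position.

Dey (1998) proved that $K$ points in general position in the plane have $O(Kp^{1/3})$ subsets of size $p$ that can be cut off by a line. This gives the first claim. The second follows because the schedule contains at least $Kp/4$ distinct sets when $K\ge2p$ and $p\ge2$.

Finally, let $p\ge3$ and $K\ge p+2$. Feature 3 replaces feature 2 in both exchange $(0,2)$ and exchange $(1,1)$. By (8), selecting the sets in this order would force $C_{22}-C_{33}$ to change sign three times. This is impossible, since it is an affine function of $\lambda$. ∎
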